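# ITERATED CONDITIONAL EXPECTATION FOR TOTAL VARIATION DEBLURRING: A THRESHOLD FOR UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TV-ICE denoiser of Louchet and Moisan is the unique fixed point of a conditional expectation operator. We study how much blur this uniqueness tolerates, for the anisotropic total variation and a periodic convolution by a nonnegative kernel $k$ of unit sum. If $\|k\|_2^2>1/2$, the operator is still a contraction. Our main result is that the constant $1/2$ cannot be lowered, even if one only asks for a unique fixed point. Consider any finitely supported horizontal blur with $\|k\|_2^2<1/2$, or any square box blur of side at least 2. When the regularization is strong relative to the noise, and the blur is invertible on a large $N\times N$ grid, we construct data whose number of fixed points is exponential in $N^2$. These fixed points are all attracting for the damped iteration, although the posterior is strongly log-concave.

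***Index Terms***— image deblurring; total variation; marginal conditional mean; fixed points; diagonal dominance.

## 1. INTRODUCTION

The Total Variation (TV) model of Rudin, Osher and Fatemi (ROF) [1] restores an image by computing the mode of a posterior distribution. Taking the mean instead (TV-LSE) removes the staircasing effect, at the price of a slow sampling algorithm [2]. Louchet and Moisan [3] proposed a fast substitute, TV-ICE, in which every pixel is repeatedly replaced by its conditional mean given the others. For denoising, they proved linear convergence to a unique fixed point, and they raised the question of an extension to other inverse problems.

The definition extends to deblurring without change. One should expect the plain iteration to diverge for wide kernels, since this already happens with a Gaussian prior, where it reduces to the Jacobi method. In the Gaussian case the defect is harmless: the fixed point is still unique, it equals the posterior mean, and damping restores convergence. Here we show that with the TV prior the estimator itself can cease to be well defined. For horizontal motion blur, uniqueness holds for all data and parameters exactly when $\|k\|_2^2\ge 1/2$. Thus a uniform motion over two pixels is safe, and a uniform motion over three pixels is not.

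Iterated conditional expectations appear in tomography in [4], and the convergence theorem of [3] was extended to Poisson denoising in [5]. We know of no earlier result on the uniqueness of TV-ICE in the presence of blur. Our positive result combines the covariance formulae of [3] with diagonal dominance, the classical sufficient condition for the Jacobi method, which also appears in the analysis of message passing [6]. The negative result should be compared with coordinate ascent variational inference, which updates one marginal distribution at a time instead of one value. That method converges to a unique limit for strictly log-concave targets whose potential has polynomial growth [7] (see also [8]), a class that contains all our examples.

In Section 2, we state the two theorems and prove the positive one. The examples are constructed in Section 3. Section 4 derives the sharp thresholds, and shows that in these examples no continuous choice of a fixed point is possible.

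## 2. DEFINITION AND PROPERTIES OF TV-ICE DEBLURRING

### 2.1. Bayesian formulation

Let $\Omega=(\mathbb Z/N\mathbb Z)^2$ with $N\ge3$, and let $\mathcal N_x$ be the set of the 4 neighbors of $x$. A *kernel* is a nonnegative function $k$ of unit sum. We write $A$ for the convolution by $k$ on $\Omega$, and $s_{\min}$ for its smallest singular value. The matrix $Q=A^TA$ is the convolution by the even kernel
$$q(x)=\sum_y k(y)k(x+y),\qquad q_0:=q(0)=\|k\|_2^2 .$$
Given an image $v$ and parameters $\lambda,\sigma>0$, the posterior density is
$$\pi(u)\propto\exp\Big(-\frac{\|Au-v\|_2^2+\lambda TV(u)}{2\sigma^2}\Big),\qquad TV(u)=\frac12\sum_x\sum_{y\in\mathcal N_x}|u_y-u_x| .$$
It is strongly log-concave when $A$ is invertible. As in [3], which treats $A=I$, the recursion operator is
$$F(u)_x=\mathbb E_{U\sim\pi}\big(U_x\mid U_y=u_y\text{ for all }y\ne x\big).$$
Its fixed points do not change if the pixels are updated one after another, or if $F$ is replaced by the damped operator $F_\omega=(1-\omega)I+\omega F$ with $\omega>0$.

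### 2.2. Uniqueness and multiplicity

**Theorem 1** *Let $k$ be a kernel on $\Omega$, and let $v,\lambda,\sigma$ be arbitrary.*

1. *If $q_0>1/2$, then $F$ is a contraction for the $\ell^\infty$ norm, with ratio at most $1-(2q_0-1)(1+2\lambda/\sigma)^{-2}$.*
2. *If $q_0=1/2$, or if $\frac\lambda\sigma\big(\frac\lambda\sigma+\frac12\|k\|_2\big)<s_{\min}^2$, then $F$ has at most one fixed point.*
3. *If $q_0<1/2$, the iterates of $F$ are unbounded as soon as the mean of the initial image is large enough.*

The last statement is the usual Jacobi instability. To state the main result, we fix a finitely supported kernel $k$ on $\mathbb Z^2$, which we also view on every large torus, and we set
$$c(k)=\frac12\Big(q(0,0)+q(0,1)+\sum_{j\in\mathbb Z}q(0,j)\Big). \tag{1}$$

**Theorem 2** *Assume that $c(k)<1/2$. There are positive constants $L,\kappa_0,\eta$, depending only on $k$, with the following property. If $N\ge2L$, $A$ is invertible and $\lambda/\sigma\ge\kappa_0$, then there is an image $v^0$ such that, whenever $\|v-v^0\|_\infty\le\eta\lambda$, the operator $F$ has a family of $2^{\lfloor N/L\rfloor^2}$ fixed points for which:*

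1. *each one is locally attracting for $F_\omega$, for all $0<\omega\le1/2$;*
2. *any two differ by at least $\eta\lambda$ in the $\ell^\infty$ norm;*
3. *two of them differ by at least $\eta\lambda$ in root mean square.*

Call $k$ *thin* if its support meets each column at most once, as is the case for every horizontal blur. Then $q(0,j)=0$ for $j\neq0$, so that
$$c(k)=\|k\|_2^2\qquad\text{for thin kernels.}$$
For the $n\times n$ box blur with $n\ge2$, one finds $c(k)=(n^2+2n-1)/(2n^3)\le7/16$. In general $c(k)\le\sum_jq(0,j)$, which is the sum of the squared column masses of $k$. Hence Theorem 2 applies whenever every column carries less than half of the mass. The two axes may of course be exchanged.

### 2.3. The recursion operator

We use the dimensionless variables
$$\gamma=\frac{4\sigma^2}{\lambda^2},\qquad u=\frac\lambda2\gamma w,\qquad p=\frac2\lambda A^Tv .$$
The posterior becomes proportional to $\exp(\langle p,w\rangle-\frac\gamma2\langle w,Qw\rangle-TV(w))$. The operator $F$ becomes $w\mapsto w+m(w)$, where $m_x(w)$ is the mean of a random variable $X$ with density proportional to
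$$\exp\Big(g_xs-\frac\varepsilon2s^2-\sum_{y\in\mathcal N_x}|s-w_y+w_x|\Big),\qquad g=p-\gamma Qw, \tag{2}$$
and $\varepsilon=\gamma q_0$. It will be useful to let (2) define $m$ for any $\varepsilon>0$. We write
$$V_x=\operatorname{Var}X,\qquad P_{xy}=\operatorname{Cov}\big(X,\operatorname{sign}(X-w_y+w_x)\big).$$

**Lemma 1** *For any $\varepsilon>0$, the map $m$ is $\mathcal C^1$, and*
$$(Dm(w)h)_x=\sum_{y\in\mathcal N_x}P_{xy}(h_y-h_x)-\gamma V_x(Qh)_x . \tag{3}$$
*Moreover $0<P_{xy}\le\sqrt{V_x}$, and*
$$|\varepsilon m_x-g_x|\le4,\qquad\sum_{y\in\mathcal N_x}P_{xy}=1-\varepsilon V_x,\qquad V_x^{-1/2}\le4+\sqrt\varepsilon . \tag{4}$$

**Proof** As in [3], dominated convergence allows differentiation under the integral sign and shows that the derivatives are continuous. The mean of (2) has derivative $V_x$ with respect to $g_x$, and $P_{xy}$ with respect to $w_y-w_x$. This gives (3).

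The number $P_{xy}$ is the covariance of $X$ with a nonconstant nondecreasing function of $X$ bounded by 1. It is therefore positive and at most $\sqrt{V_x}$.

Write (2) as $e^{-W(s)}$. Integration by parts gives $\mathbb EW'(X)=0$ and $\operatorname{Cov}(X,W'(X))=1$, which yield the first two relations in (4). The second one implies $1\le\varepsilon V_x+4\sqrt{V_x}$, and the third follows. □

### 2.4. Proof of Theorem 1

Since $\varepsilon=\gamma q_0$, Lemma 1 gives
$$(h+Dm(w)h)_x=\sum_{y\in\mathcal N_x}P_{xy}h_y-\gamma V_x\sum_{y\ne x}Q_{xy}h_y .$$
The absolute value of this quantity is at most $(1-\gamma V_x(2q_0-1))\|h\|_\infty$. Since $\gamma V_x\ge\gamma/(4+\sqrt\gamma)^2=(1+2\lambda/\sigma)^{-2}$, the first statement follows.

Suppose that two fixed points have a difference $h\ne0$. Integrating (3) along the segment that joins them, we get
$$\gamma(Qh)_x=\sum_{y\in\mathcal N_x}R_{xy}(h_y-h_x),\qquad 0<R_{xy}=\frac{\int P_{xy}}{\int V_x}\le4+\sqrt\varepsilon . \tag{5}$$
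Let $q_0=1/2$, and change the sign of $h$ if necessary so that $\max h=\|h\|_\infty$. At a maximum point, the left side of (5) is nonnegative, so all the neighbors are maximum points too. Hence $h$ is constant and $Qh=h$, which contradicts (5).

For the other condition, multiply (5) by $h_x$, sum over $x$, and use $h_x(h_y-h_x)\le h_y^2/4$. This gives
$$s_{\min}^2\le\frac{4+\sqrt\varepsilon}{\gamma}=\frac\lambda\sigma\Big(\frac\lambda\sigma+\frac12\|k\|_2\Big),$$
which proves the second statement.

Finally, by the first relation in (4), one iteration multiplies the mean of $w$ by $1-1/q_0$, up to a bounded error. If $q_0<1/2$, this factor is smaller than $-1$, and the third statement follows. □

## 3. CONSTRUCTION OF MULTIPLE FIXED POINTS

The construction exploits the fact that $P_{xy}$ and $P_{yx}$ can be very different. If the conditional law of $x$ is much wider than that of its neighbor $y$, then $x$ can follow $y$ while $y$ ignores the displacements of $x$. By chaining this effect, we make the gray level of a whole region depend only on the residual $g$ at two of its pixels. We put these two pixels at the tip of a thin probe that enters another region, where the blur mostly measures the level of that other region. Two regions that probe each other then behave like the two cross-coupled inverters of a flip-flop.

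Throughout this section $c=c(k)\in(0,1/2)$, and $r\ge1$ is an integer such that $q$ is supported in $[-r,r]^2$. We set $L=8r+8$ and $n_0=4L^2$.

### 3.1. Cells, states and zones

Cut $\Omega$ into a grid of $\lfloor N/L\rfloor^2$ rectangular *cells* with sides between $L$ and $2L$. In each cell, choose coordinates $(i,j)$ so that it contains $[-r-1,2r+1]\times[-4r-3,4r+4]$. Consider the two blocks
$$K_1=[0,2r]\times[-2r-1,0],\qquad K_2=[-r,r]\times[1,2r+2].$$
We partition the cell into six connected pieces:

- the *probes* $T_1=\{0\}\times[1,r+2]\subset K_2$ and $T_2=\{r\}\times[-r-1,0]\subset K_1$;
- the *bodies* $B_1=K_1\setminus T_2$ and $B_2=K_2\setminus T_1$;
- the *anchors* $S_1=\{j\le0\}\setminus K_1$ and $S_2=\{j\ge1\}\setminus K_2$.

The sets $T_1\cup B_1\cup S_1$ and $T_2\cup B_2\cup S_2$ are the two *units* of the cell. The probe and the anchor of a unit do not touch. Both touch one corner of its body, the *junction*, which is $(0,0)$ for the first unit and $(r,1)$ for the second.

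Each probe and each anchor has a *root*, made of two adjacent pixels. In the table below, the last column contains the square $x+[-r,r]^2$ for both pixels $x$ of the root.

| piece | root | surrounding set |
|---|---|---|
| $T_1$ | $(0,r+2),\ (0,r+1)$ | $T_1\cup B_2$ |
| $T_2$ | $(r,-r-1),\ (r,-r)$ | $T_2\cup B_1$ |
| $S_1$ | $(0,-3r-3),\ (0,-3r-2)$ | $S_1$ |
| $S_2$ | $(0,3r+4),\ (0,3r+3)$ | $S_2$ |

Give the pixels of each unit the consecutive labels $n_x=1,2,\dots$, all at most $n_0$. Label first the probe and then the anchor, each starting with its root in the order shown, and finally the body, starting with the junction. Within a piece, choose the order so that each pixel after the first touches an earlier one. The first pixel of a root is called a *bottom* pixel.

Give each unit an integer offset, with different offsets for units that touch. Let $o$ be the image of these offsets.

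A *state* is a choice, in each cell, of one unit that is *on*, the other being *off*. There are $2^{\lfloor N/L\rfloor^2}$ states. With $b=(1-2c)/c>0$, a state defines an image $\xi$ on each unit $T\cup B\cup S$ by
$$\begin{array}{lll}\text{on:}&\xi=1\text{ on }T\cup B,&\xi=0\text{ on }S;\\ \text{off:}&\xi=-b\text{ on }T,&\xi=0\text{ on }S\cup B.\end{array} \tag{6}$$
The sets appearing in (6) are the *zones* of the state. Each zone contains exactly one root, which carries its two smallest labels.

Thanks to the junction, every non-bottom pixel $x$ has a neighbor with a smaller label in its zone. Among these neighbors, the one with the largest label is called the *leader* $x^\dagger$ of $x$. The leader of a bottom pixel is the other pixel of its root. Thus the two pixels of a root lead each other.

For a zone $Z$ that contains an anchor, put $c_Z=1$, $Z'=Z$ and $\alpha_Z=1$. For a zone that contains a probe, put $c_Z=c$, and let $Z'$ be the zone containing the body of the other unit of the cell. In that case, put $\alpha_Z=c^{-1}$ if the unit of $Z$ is on, and $\alpha_Z=c^{-2}$ if it is off, so that $\alpha_{Z'}=c\alpha_Z$. For every zone,
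$$c_Z\alpha_Z-(1-c_Z)\alpha_{Z'}\ge c^2\alpha_Z . \tag{7}$$

Finally, for neighbors $x$ and $y$, let $e_{xy}=1$ if $(o_x,\xi_x,n_x)$ exceeds $(o_y,\xi_y,n_y)$ in the lexicographic order, and $e_{xy}=-1$ otherwise.

**Lemma 2** *If an image $H$ has the constant value $H_Z$ on each zone $Z$, then the average of $QH$ over the root of $Z$ is*
$$c_ZH_Z+(1-c_Z)H_{Z'} . \tag{8}$$
*The average of $Q\xi$ over each root, and the signs $e_{xy}$, do not depend on the state.*

**Proof** For an anchor, (8) follows from the table. For a probe $T$, the values of $Q\mathbf 1_T$ on the root are $\sum_{j\ge0}q(0,j)$ and $\sum_{j\ge-1}q(0,j)$. Their average is $c$ by (1), and the remaining mass of $q$ falls on the other body. This proves (8).

The average of $Q\xi$ is therefore $0$ on the root of an anchor. On the root of a probe, it is $c$ if the unit is on, and $-cb+1-c=c$ if it is off.

Between different units, $e_{xy}$ is decided by the offsets. Within a piece, it is decided by the labels. In the remaining case, one pixel lies in a body and the other in the probe or anchor of the same unit. The body pixel is then the greater one in both states. □

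### 3.2. The data and the approximate fixed points

Let $M$ be a large number, which will depend only on $k$, and put
$$a=M^{-n_0-1},\qquad\Lambda=M^{2n_0+1},\qquad z=o+a\xi .$$
Let $z^*=o+a\xi^*$ correspond to one fixed reference state. Set $(\tau_x,\ell_x)=(-1,M^{n_x+1})$ for bottom pixels, and $(\tau_x,\ell_x)=(1,M^{n_x})$ for the others. Then $M^2\le\ell_x\le M^{n_0}$, and the two pixels of a root have the same $\ell_x$. We define
$$p^0_x=\nu_x-\frac{\tau_x}{\ell_x}+(Qz^*)_x,\qquad\nu_x=\sum_{y\in\mathcal N_x}e_{xy}. \tag{9}$$
By Lemma 2, the image $p^0$ is the same for all states. From now on, we assume that
$$\gamma\le e^{-M},\qquad0<\varepsilon\le2\gamma,\qquad\|p-p^0\|_\infty\le e^{-M}. \tag{10}$$

The constants $C$, and those implied by $O(\cdot)$, depend only on $k$. The symbol $\mathcal E$ denotes any quantity bounded in absolute value by $Ce^{-M/C}$. Multiplying it by a power of $M$ that depends only on $k$ gives another $\mathcal E$. All statements hold for $M$ large enough, uniformly in $N$, in the state, and in the parameters satisfying (10).

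Fix a state. For an image $h$, let $\zeta_Z(h)$ be its average over the root of $Z$, and let $\delta_x(h)=h_x-h_{x^\dagger}$. The *levels* $\zeta_Z$, together with the *gaps* $\delta_x$ of the non-bottom pixels, form a system of linear coordinates on $\mathbb R^\Omega$. We use the norm
$$\|h\|_*=\max\Big(\max_Z\frac{\gamma|\zeta_Z(h)|}{\alpha_Z},\ \max_{x\text{ non-bottom}}\frac{|\delta_x(h)|}{\Lambda n_x}\Big).$$
Following the leaders down to the root, we see that
$$h_x=\zeta_Z(h)+O(\Lambda\|h\|_*)\qquad\text{for }x\in Z. \tag{11}$$

Put
$$\phi(\theta)=\frac1\theta-\frac1{2-\theta},\qquad\theta^0_x=\frac1{\ell_x}+\tau_x\big(Q(z-z^*)\big)_x=\frac{1+O(1/M)}{\ell_x}.$$
Let $w^0$ be the image with levels $z_Z/\gamma$ and gaps $\phi(\theta_x^0)$. By Lemma 2, $Q(z-z^*)$ sums to zero over each root, so the two pixels of a root have the same $\theta^0_x$. Consequently
$$\delta_x(w^0)=\tau_x\phi(\theta^0_x)\qquad\text{for all }x,\text{ bottom pixels included.} \tag{12}$$
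We shall find a fixed point in the ball $\mathcal B=\{w:\|w-w^0\|_*\le1/\Lambda\}$.

### 3.3. The recursion operator on the ball

By (11), the images $w\in\mathcal B$ satisfy
$$\gamma w=z+O(1/\Lambda),\qquad\text{and moreover}\qquad\gamma w^0=z+\mathcal E. \tag{13}$$
For such an image, we define
$$\theta_x=\tau_x(\nu_x-g_x)=\frac1{\ell_x}+\tau_x\big(Q(\gamma w-z^*)+p^0-p\big)_x=\frac{1+O(1/M)}{\ell_x}. \tag{14}$$

**Lemma 3** *For $w\in\mathcal B$ and $x\in\Omega$,*
$$m_x(w)=\tau_x\phi(\theta_x)-\delta_x(w)+\mathcal E,\qquad V_x=\ell_x^2\big(1+O(1/M)\big),\qquad P_{xx^\dagger}=1+\mathcal E .$$
*For any other neighbor $y$, one has $P_{xy}=\mathcal E$, and even $P_{xy}\le\gamma^2$ if $y$ is not in the zone of $x$.*

**Proof** We first locate the neighbors $y\ne x^\dagger$ relative to the leader. Put $t_y=\tau_x(w_y-w_{x^\dagger})$. Say that $y$ is *behind* if $\tau_xe_{xy}=1$, and *ahead* otherwise. We claim that
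$$t_y\le-M\ \text{ if $y$ is behind},\qquad t_y\ge M\ell_x/2\ \text{ if $y$ is ahead}. \tag{15}$$

Every non-bottom pixel $y$ has gap $\ell_y(1+O(1/M))$, and labels decrease along the chain of leaders down to the bottom pixel. Hence $w_y$ exceeds the value at the bottom pixel of its zone by $\ell_y(1+O(1/M))$. There are now three cases.

- If $y$ is in the zone of $x$ and $n_y>n_x$, then $w_y-w_{x^\dagger}=\ell_y(1+O(1/M))$ and $\ell_y\ge M\ell_x$. This gives (15) for both values of $\tau_x$.
- If $y$ is in the zone of $x$ and $n_y<n_x$, then $\tau_x=1$, and $n_y<n_{x^\dagger}$ by the choice of the leader. Thus $t_y=-\ell_{x^\dagger}(1+O(1/M))\le-M$.
- If $y$ is in another zone, then $e_{xy}(z_x-z_y)\ge a\min(1,b)$. By (13), $t_y$ has the required sign, and $|t_y|\ge a/(C\gamma)\ge M\ell_x$.

Next consider $Y=\tau_x(X+\delta_x(w))$, where $X$ has the law (2). In the density of $Y$ at $t$, write $|t-t_y|=t-t_y+2(t_y-t)_+$ for the neighbors behind, and $|t-t_y|=t_y-t+2(t-t_y)_+$ for those ahead. The number of neighbors behind minus the number ahead is $\tau_x\nu_x-1$. Hence this density is proportional to $e^{(1-\theta_x)t-|t|}\chi(t)$, where
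$$\chi(t)=\exp\Big(-\frac\varepsilon2\big(t-\tau_x\delta_x(w)\big)^2-2\sum_{y\text{ behind}}(t_y-t)_+-2\sum_{y\text{ ahead}}(t-t_y)_+\Big).$$

Let $\mu$ be the probability measure with density proportional to $e^{(1-\theta_x)t-|t|}$. Its mean is $\phi(\theta_x)$, its variance is $\theta_x^{-2}+(2-\theta_x)^{-2}$, and its fourth moment is $O(\ell_x^4)$. For $t>0$, it satisfies
$$\mu\big((t,\infty)\big)\le e^{-\theta_xt},\qquad\mu\big((-\infty,-t)\big)\le e^{-t}. \tag{16}$$
By (15),
$$0\le1-\chi(t)\le\frac\varepsilon2\big(t-\tau_x\delta_x(w)\big)^2+\mathbf 1_{\{t\notin[-M,\,M\ell_x/2]\}} .$$
Together with (10), (16) and the Cauchy–Schwarz inequality, this gives $\int(1+t^2)(1-\chi)\,d\mu=\mathcal E$. Therefore $Y$ has the mean and variance of $\mu$ up to $\mathcal E$, and its law is at most $2\mu$. This proves the formulae for $m_x$ and $V_x$.

For $y\ne x^\dagger$, let $I_y$ be the half-line bounded by $t_y$ that does not contain $0$. Then
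$$P_{xy}=\operatorname{Cov}\big(Y,\operatorname{sign}(Y-t_y)\big)\le2\sqrt{2V_x\,\mu(I_y)}=\mathcal E .$$
If $y$ is in another zone, then $\theta_x|t_y|\ge1/(C\Lambda\gamma)\ge\gamma^{-1/2}$. Thus $\mu(I_y)\le\exp(-\gamma^{-1/2})$, and $P_{xy}\le\gamma^2$. The estimate of $P_{xx^\dagger}$ now follows from the second relation in (4). □

**Lemma 4** *Let $w\in\mathcal B$, $0<\omega\le1/2$ and $\|h\|_*\le1$, and put $h'=h+\omega Dm(w)h$. For every non-bottom pixel $x$ and every zone $Z$,*
$$\frac{|\delta_x(h')|}{\Lambda n_x}\le1-\frac\omega{2n_0},\qquad\frac{\gamma|\zeta_Z(h')|}{\alpha_Z}\le1-\omega\gamma .$$

**Proof** Let $H$ be the image equal to $H_Z=\gamma\zeta_Z(h)$ on each zone $Z$. Then $|H_Z|\le\alpha_Z$, and $\gamma h=H+\mathcal E$ by (11). The differences $h_y-h_x$ are $O(\Lambda)$ within a zone, and $O(1/\gamma)$ in general. Hence (3) and Lemma 3 give, for all $x$,
$$(Dm(w)h)_x=-\delta_x(h)-\ell_x^2\big((QH)_x+O(1/M)\big). \tag{17}$$

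The last term is $O(\Lambda/M)$, so that
$$\delta_x(h')=(1-\omega)\delta_x(h)+\omega\,\delta_{x^\dagger}(h)+\omega\,O(\Lambda/M).$$
If $x$ is not in a root, then $|\delta_{x^\dagger}(h)|\le\Lambda(n_x-1)$. This holds even when $x^\dagger$ is a bottom pixel, because $\delta$ takes opposite values on the two pixels of a root, and both have labels smaller than $n_x$. If $x$ is the second pixel of a root, the first two terms reduce to $(1-2\omega)\delta_x(h)$. In both cases $|\delta_x(h')|\le\Lambda(n_x-\omega/2)$, which gives the first inequality.

Now average (17) over the root of $Z$. The two terms $\delta_x(h)$ cancel, and the two pixels share the same value $\ell$ of $\ell_x$. By (8),
$$\gamma\zeta_Z(h')=H_Z-\omega\gamma\ell^2\big(c_ZH_Z+(1-c_Z)H_{Z'}+O(1/M)\big).$$
Since $\omega\gamma\ell^2\le1$, inequality (7) yields
$$\gamma|\zeta_Z(h')|\le\alpha_Z-\omega\gamma\ell^2\big(c^2\alpha_Z-C/M\big)\le(1-\omega\gamma)\alpha_Z . \qquad\square$$

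### 3.4. Proof of Theorem 2

Fix a state, and let $\Phi(w)=w+\omega m(w)$ with $0<\omega\le1/2$. At $w=w^0$, (13) and (14) give $\theta_x=\theta_x^0+\mathcal E$. Hence $m(w^0)=\mathcal E$, by (12) and Lemma 3.

For $w\in\mathcal B$, integrate Lemma 4 along the segment from $w^0$ to $w$. The gap and level coordinates of $\Phi(w)-w^0$, normalized as in $\|\cdot\|_*$, are bounded in absolute value respectively by
$$\Big(1-\frac\omega{2n_0}\Big)\frac1\Lambda+\omega\,\mathcal E\qquad\text{and}\qquad(1-\omega\gamma)\frac1\Lambda+\omega\gamma\,\mathcal E .$$
Both bounds are smaller than $1/\Lambda$. Thus $\Phi$ maps $\mathcal B$ into its interior, and it is a contraction there by Lemma 4. Under (10), it follows that $m$ has exactly one zero in $\mathcal B$. This zero is an interior point, and it attracts all of $\mathcal B$ under $\Phi$.

We now fix $M$ large enough for all the preceding statements, and such that the error $O(1/\Lambda)$ in (13) is at most $a/4$. If two states differ in a cell, their images $\xi$ differ by 1 on the bodies of that cell. The corresponding images $u=\frac\lambda2\gamma w$ therefore differ there by at least $\lambda a/4$. A cell has at most $4L^2$ pixels, so two states that differ in every cell give a root mean square distance of at least $\lambda a/(8L)$.

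It remains to choose
$$\kappa_0=2e^{M/2},\qquad\eta=\min\Big(\frac{e^{-M}}2,\frac a{8L}\Big),\qquad v^0=\frac\lambda2(A^T)^{-1}p^0 .$$
Since $\varepsilon=\gamma q_0$, and since $A^T$ does not increase the $\ell^\infty$ norm, the hypotheses of the theorem imply (10). □

## 4. CONSEQUENCES AND PERSPECTIVES

**Corollary 1** *Let $k$ be a finitely supported thin kernel. Then $F$ has at most one fixed point, for all $v,\lambda,\sigma$ and all sufficiently large $N$, if and only if $\|k\|_2^2\ge1/2$.*

**Proof** By Theorems 1 and 2, it suffices to check that $A$ is invertible for all large primes $N$. Let $\mathbb K$ be the field generated by the values of $k$. Each eigenvalue of $A$ is the value at $e^{2i\pi/N}$ of a nonzero polynomial over $\mathbb K$ of degree less than $N$. When $N$ exceeds the size of the support of $k$, this polynomial has fewer than $N$ nonzero coefficients, so it is not a multiple of $1+X+\dots+X^{N-1}$.

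The latter polynomial is irreducible over $\mathbb K$ for all but finitely many primes $N$. Indeed, the algebraic elements of $\mathbb K$ form a number field, which has finitely many subfields, and cyclotomic fields of distinct prime orders meet only in $\mathbb Q$. Hence no eigenvalue vanishes. □

The failure does not require an ill-conditioned blur.

**Corollary 2** *If $A$ has condition number at most $\sqrt2$, then $F$ is a contraction. For every $\rho>\sqrt2$, there is a kernel satisfying $c(k)<1/2$ whose condition number is at most $\rho$ for all $N$.*

**Proof** The largest eigenvalue of $Q$ is 1, and $q_0$ is the average of its eigenvalues. Thus $s_{\min}^2\ge1/2$ implies $q_0>1/2$.

For the second statement, mix the identity kernel, with weight $1/\rho$, and the horizontal triangular kernel $(n-|i|)_+/n^2$, with weight $1-1/\rho$. The triangular kernel has a nonnegative Fourier transform, so $s_{\min}\ge1/\rho$. As $n\to\infty$, $c(k)=\|k\|_2^2$ tends to $\rho^{-2}<1/2$. □

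For a fixed invertible $A$, Theorem 1 shows that some lower bound on $\lambda/\sigma$ is needed in Theorem 2. However, no choice of the parameters is safe for all blurs.

**Corollary 3** *There is an absolute constant $c_1>0$ such that, for all $\lambda,\sigma>0$ and all sufficiently large $N$, there are a kernel on $\Omega$ with $s_{\min}\ge c_1\min(1,\lambda/\sigma)$ and an image $v$ for which $F$ has at least $2^{c_1N^2}$ fixed points.*

**Proof** Let $A_0$ be the horizontal blur $(\frac15,\frac35,\frac15)$. It has $c=11/25$, and its singular values are at least $1/5$. Let $Q_0,\kappa_0,p^0$ be the associated objects, let $\Pi$ be the orthogonal projection onto constant images, and put
$$\vartheta=\min\Big(1,\frac{\lambda}{\kappa_0\sigma}\Big),\qquad A=\vartheta A_0+(1-\vartheta)\Pi .$$
Then $s_{\min}\ge\vartheta/5$ and $Q=\vartheta^2Q_0+(1-\vartheta^2)\Pi$. If $N\ge1/\vartheta$, the numbers $\gamma\vartheta^2$ and $\varepsilon=\gamma q_0$ satisfy (10). Section 3.4 then provides $2^{\lfloor N/L\rfloor^2}$ zeros $w$ of the map $m$ built from $(Q_0,\gamma\vartheta^2,\varepsilon,p^0)$.

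The injective map $w\mapsto\tilde w=w-(1-\vartheta^2)\Pi w$ preserves the differences between pixels, and $\gamma Q\tilde w=\gamma\vartheta^2Q_0w$. It therefore leaves the densities (2) unchanged. Each $\tilde w$ gives a fixed point for the blur $A$ and the data $v=\frac\lambda2(A^T)^{-1}p^0$. □

One could still hope to select a good fixed point, for instance by a suitable initialization. No such rule is stable for all data.

**Corollary 4** *Let $k,N,\lambda,\sigma$ be as in Theorem 2. A fixed point of $F$ exists for every $v$, but there is no continuous map that assigns one to every $v$.*

**Proof** By Lemma 1, the mean of (2) is an increasing bijection of $g_x\in\mathbb R$ onto $\mathbb R$. It vanishes at a single value $G_x(w)\in[-4,4]$, which is continuous in $w$. The fixed points are thus the solutions of
$$\Psi(w):=\gamma Qw+G(w)=p .$$
One exists by Brouwer's theorem, applied to the bounded map $w\mapsto(\gamma Q)^{-1}(p-G(w))$.

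A continuous selection would give a continuous map $\Sigma$ with $\Psi\circ\Sigma=I$. As $\Sigma$ is injective, its range is open, by invariance of domain. This range equals $\{w:\Sigma(\Psi(w))=w\}$, so it is also closed. Hence $\Sigma$ is onto and $\Psi$ is injective, which contradicts Theorem 2. □

For the same posterior, the ROF and TV-LSE estimates are unique and continuous in $v$. By the last statement of Theorem 2, some attracting fixed point lies at a root mean square distance of at least $\eta\lambda/2$ from TV-LSE. When $\lambda/\sigma$ is large, this is an arbitrarily large multiple of the noise level.

These results concern the worst case. The data are specially designed, and the proof gives a very large $\kappa_0$ and a very small $\eta$, so it does not tell whether multiple fixed points occur on natural images with customary parameters. Uniqueness also remains undecided for the narrow two-dimensional kernels that satisfy $\|k\|_2^2<1/2\le c(k)$ for both choices of the axes.
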